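\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\IL}{\mathcal{IL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{Equilibrium and Signal Propagation\\ for General Activations and Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{lou} proposed that the layers of a deep network that align best with the labels are those where forward and backward information loss balance at initialization. For ReLU networks of infinite width and depth $L$, they proved that the balance occurs at layers $\Theta(L^{3/5})$. We locate this equilibrium, up to a factor $1+o(1)$, for every non-affine Lipschitz activation on the Edge of Chaos. In networks with normalized layers, we prove that the same formula holds at finite width $N$ whenever $L=o(N)$. For a class containing the usual activations, we also compute the exact correction when $L$ is proportional to $N$. Finally, we classify the possible laws. No activation has its equilibrium at $O(\sqrt L)$. Under a weak regularity condition, the possible exponents form the interval $(1/2,2/3]$, and each law is equivalent to a specific modulus of continuity for the derivative of the activation.
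\end{abstract}

\section{Introduction}

The Neural Tangent Kernel (NTK) of a Deep Neural Network (DNN) describes how a gradient step moves the network output \citep{jacot}. It is a sum of one kernel per layer,
\[
K_l(x,x')=\nabla_{\theta_l}f(x)\cdot\nabla_{\theta_l}f(x'),
\]
where $f$ is the output and $\theta_l$ collects the weights of layer $l$. \citet{baratin} observed that training aligns these kernels with the labels very unevenly, with a maximum at some intermediate layer.

\paragraph{The Equilibrium Hypothesis.} Each $K_l$ is the product of a forward kernel, built from activations, and a backward kernel, built from gradients. At initialization, the first becomes constant far from the input, and the second vanishes off the diagonal far from the output. \citet{lou} conjectured that alignment is largest where these two effects are comparable. For infinite-width ReLU networks they proved that the two information losses have orders $l^{-2}$ and $(l/L)^3$. The equilibrium is therefore at $l=\Theta(L^{3/5})$.

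\paragraph{Role of the activation and the width.} This theorem concerns one activation and leaves the constant undetermined. It also sends the width to infinity first, whereas the experiments of \citet{lou} include networks that are as deep as they are wide. Finite width is a real obstacle. At the ReLU equilibrium the backward kernel has size $L^{-6/5}$, so an error bound of order $L/N$, or even $1/N$, says nothing about it when $N$ is close to $L$.

\paragraph{Contributions.} First, we give exact equivalents for both information losses and for the equilibrium layer, for every non-affine Lipschitz activation (Theorems~\ref{thm:f} and~\ref{thm:b}, Corollary~\ref{cor:eq}). They hold at infinite width and, for normalized networks, whenever $L=o(N)$. For ReLU the equilibrium is at $(9\pi^2/2)^{1/5}L^{3/5}$. Second, we determine which exponents can replace $3/5$, and prove a converse that recovers the regularity of the activation from the law (Theorem~\ref{thm:class}). Third, we compute the equilibrium when depth is proportional to width (Theorem~\ref{thm:prop}). The finite-width proofs do not use gradient independence.

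\section{Signal Propagation in DNNs}\label{sec:model}

Let $Z\sim\mathcal N(0,1)$. Throughout, $\phi:\reals\to\reals$ is Lipschitz, is not affine, and satisfies
\begin{equation}\label{eq:eoc}
\E\,\phi'(Z)^2=1,\qquad \sigma^2:=1-\E\,\phi(Z)^2\ge0 .
\end{equation}
This is the Edge of Chaos \citep{poole,schoenholz} with the variance scaled to one. A critical initialization with weight variance $\sigma_w^2$ and stationary variance $q>0$ takes this form after replacing $\phi$ by $\sigma_w\phi(\sqrt q\,\cdot)/\sqrt q$. The setting of \citet{lou} corresponds to $\phi(y)=\sqrt2\max(y,0)$ and $\sigma=0$.

\paragraph{Fully-connected networks.} The \emph{plain} network is
\[
z_1=W_1x,\qquad z_{l+1}=W_{l+1}\phi(z_l)+b_{l+1},\qquad f=z_L,
\]
with $x\in\reals^d$, $z_1,\dots,z_{L-1}\in\reals^N$ and $z_L\in\reals$. All parameters are independent, with weights $\mathcal N(0,1/\text{fan-in})$ and biases $\mathcal N(0,\sigma^2)$. The \emph{normalized} network divides each layer by its conditional standard deviation:
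\begin{equation}\label{eq:net}
z_{l+1}=\frac{W_{l+1}\phi(z_l)+b_{l+1}}{\sqrt{\sigma_N^2+\|\phi(z_l)\|^2/N}},\qquad \sigma_N^2=\sigma^2+N^{-2},
\end{equation}
with biases $\mathcal N(0,\sigma_N^2)$. This is a form of root-mean-square normalization, in which $N^{-2}$ prevents division by zero. The denominator tends to one as $N\to\infty$.

\begin{definition}[Forward and backward information loss $\IL$]
Let $f_{l:L}$ be the map from $z_l$ to the output. For inputs $x,x'$, set
\[
F_l=1-\E\big[z_l^1(x)z_l^1(x')\big],\qquad
B_{l,L}=\E\big\langle\nabla f_{l:L}(z_l(x)),\nabla f_{l:L}(z_l(x'))\big\rangle .
\]
A sequence of layers is \emph{in equilibrium} if $B_{l,L}=\Theta(F_l)$, and \emph{in exact equilibrium} if $B_{l,L}\sim F_l$.
\end{definition}

These are the distances of the two mean kernels from their degenerate values $1$ and $0$. Up to normalization, they are the quantities compared by \citet{lou} in the range $l=o(L)$, where their equilibrium lies. Note that $F_l$ does not depend on $L$.

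\paragraph{Infinite width.} Let $(Z,Z_\rho)$ be standard Gaussians with correlation $\rho$, and let
\[
g(\rho)=\sigma^2+\E[\phi(Z)\phi(Z_\rho)].
\]
Put $\rho_1=x\cdot x'/d$ and $\rho_{k+1}=g(\rho_k)$. For $\|x\|=\|x'\|=\sqrt d$, the plain network has the limits
\begin{equation}\label{eq:inf}
F_l=1-\rho_l,\qquad B_{l,L}=\prod_{k=l}^{L-1}g'(\rho_k)
\end{equation}
as $N\to\infty$ at fixed depth (Appendix~\ref{app:review}). \emph{Below, $N=\infty$ refers to \eqref{eq:inf}, and finite $N$ refers to the normalized network \eqref{eq:net}.}

\paragraph{Conventions.} Fix $\epsilon\in(0,1)$. Let $E_\epsilon$ be the set of pairs with $\|x\|=\|x'\|=\sqrt d$ and $\rho_1\le1-\epsilon$. If $\phi$ is even we also require $\rho_1\ge-1+\epsilon$, since the network then identifies $x$ and $-x$. Asymptotic statements hold along every sequence of $(l,L,N,d,x,x')$ with $l\to\infty$, $l<L$ and $(x,x')\in E_\epsilon$. In particular, they are uniform over $E_\epsilon$. We set $L/N=0$ when $N=\infty$.

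\section{The Equilibrium for General Activations}

\subsection{Forward and backward information loss}

All our results are expressed through one deterministic sequence. Define
\[
G(u)=1-g(1-u),\qquad v_0=1,\quad v_{l+1}=G(v_l),\qquad \Delta_l=v_l-v_{l+1}.
\]
Thus $v_l$ is the infinite-width forward loss of two orthogonal inputs after $l$ nonlinear layers.

\begin{theorem}[Forward $\IL$]\label{thm:f}
If $l/N\to0$, then $F_l\sim v_l$.
\end{theorem}

The backward loss is governed by the increments of the same sequence.

\begin{theorem}[Backward $\IL$]\label{thm:b}
\leavevmode
\begin{enumerate}
\item[(i)] If $L/N\to0$, then $B_{l,L}\sim\Delta_L/\Delta_l$.
\item[(ii)] If $N$ is finite, $L=O(N)$ and $l/N\to0$, then
\[
\Delta_l\,B_{l,L}=F_L-F_{L+1}+o(\Delta_L).
\]
\end{enumerate}
\end{theorem}

Neither theorem assumes anything about $\phi$ beyond Section~\ref{sec:model}, and (i) puts no restriction on $l/L$. The finite-width proof has three ingredients. The mean output kernel of a normalized network is a probability generating function of the input correlation. The gradient covariance is an exact combination of its first two derivatives. Finally, convexity converts the increment of this function in depth into its derivative in the correlation. All errors are then relative to $\Delta_L$, however small it is. Proofs are in Appendix~\ref{app:proofs}.

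\subsection{The equilibrium layer}

Define the \emph{equilibrium index} and the \emph{modulus} of the activation by
\[
\ell(L)=\min\{l\ge1: v_l\Delta_l\le\Delta_L\},\qquad
\omega(u)=\tfrac12\,\E\big(\phi'(Z)-\phi'(Z_{1-u})\big)^2,\quad 0\le u\le1 .
\]

\begin{corollary}[Equilibrium]\label{cor:eq}
Let $L/N\to0$. The layer $\ell(L)$ is in exact equilibrium. Layers in exact equilibrium satisfy $l\sim\ell(L)$, and layers in equilibrium satisfy $l=\Theta(\ell(L))$.

Suppose also that $\omega(u)\sim\kappa u^\alpha$ as $u\to0$, with $\kappa>0$ and $0<\alpha\le1$, and put $\beta=\alpha\kappa/(1+\alpha)$. Then
\[
F_l\sim(\beta l)^{-1/\alpha},\qquad B_{l,L}\sim(l/L)^{1+1/\alpha},\qquad
\ell(L)\sim\beta^{-\frac1{2+\alpha}}\,L^{\frac{1+\alpha}{2+\alpha}} .
\]
In particular, for activations scaled as in \eqref{eq:eoc}:
\begin{center}\upshape\small
\begin{tabular}{lccc}
\toprule
Activation & $\alpha$ & $\kappa$ & Equivalent of $\ell(L)$\\
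\midrule
ReLU & $1/2$ & $\sqrt2/\pi$ & $(9\pi^2/2)^{1/5}L^{3/5}$\\
$\phi'$ Lipschitz apart from jumps $J_i$ at $y_i$ & $1/2$ & $\frac1{\pi\sqrt2}\sum_iJ_i^2e^{-y_i^2/2}$ & $(3/\kappa)^{2/5}L^{3/5}$\\
$\phi'$ Lipschitz & $1$ & $\E\,\phi''(Z)^2$ & $(2/\kappa)^{1/3}L^{2/3}$\\
\bottomrule
\end{tabular}
\end{center}
In the second row the number of jumps is finite and nonzero.
\end{corollary}

\subsection{Classification of the equilibrium laws}

The index $\ell(L)$ compares the network at two very different depths. It is therefore not clear that its growth should determine the behaviour at a single depth. The next result shows that it does, under a weak regularity condition.

\begin{theorem}[Possible laws]\label{thm:class}
\leavevmode
\begin{enumerate}
\item[(i)] For every activation, $\limsup_{L\to\infty}\ell(L)/\sqrt L=\infty$.
\item[(ii)] Assume that $\omega(u)=O(u^{\alpha_0})$ for some $\alpha_0>0$, and let $\gamma\in\reals$. Then
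\[
\ell(L)=\Theta(L^\gamma)\quad\Longleftrightarrow\quad
\tfrac12<\gamma\le\tfrac23\ \text{ and }\ \omega(u)=\Theta\big(u^{(2\gamma-1)/(1-\gamma)}\big).
\]
Every $\gamma\in(1/2,2/3]$ occurs for an activation satisfying this assumption.
\item[(iii)] Without that assumption, the set of possible values of $\lim_{L\to\infty}\log\ell(L)/\log L$ is exactly $[1/2,1]$.
\end{enumerate}
\end{theorem}

Within the class in (ii), the law $\Theta(L^{3/5})$ thus holds if and only if $\omega(u)=\Theta(\sqrt u)$, which is the order produced by a kink.

\section{Equilibrium and Width}

When $L$ is proportional to $N$, the fluctuations of successive layers add up to an effect of order one. Let $\zeta\sim\mathcal N(0,1)$ be independent of $Z$. With $\phi$ and $\phi'$ evaluated at $Z$, set
\begin{equation}\label{eq:as}
a=\Var(\phi^2)-\Cov(\phi'^2,\phi^2)-\E[\phi^2\phi'^2],\qquad
s^2=\Var(\phi'^2\zeta^2-\phi^2).
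\end{equation}
For ReLU, $a=2$ and $s^2=8$. Let $\xi$ be a Brownian motion from $0$ with drift $a-s^2/2$ and variance $s^2$ per unit time.

\begin{theorem}[Equilibrium at proportional depth]\label{thm:prop}
Suppose that $\omega(u)\sim\kappa u^\alpha$ as in Corollary~\ref{cor:eq}, that $L/N\to\tau\in(0,\infty)$, and that $l=o(L)$. Then $F_l\sim(\beta l)^{-1/\alpha}$ and
\[
B_{l,L}\sim\Lambda(\tau)\Big(\frac lL\Big)^{1+1/\alpha},\qquad
\Lambda(\tau)=\E\bigg[e^{-\alpha\xi_\tau}\Big(\frac1\tau\int_0^\tau e^{-\alpha\xi_r}\,dr\Big)^{-1-1/\alpha}\bigg]\in(0,\infty).
\]
These layers are in exact equilibrium if and only if $l\sim\Lambda(\tau)^{-\alpha/(2+\alpha)}\ell(L)$. For ReLU, $\Lambda$ is not identically one.
\end{theorem}

The exponent therefore persists when the network is as deep as it is wide, and only the constant changes. The last assertion shows that $L=o(N)$ cannot be weakened to $L=O(N)$ in Theorem~\ref{thm:b}(i).

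\section{Related work}

The equilibrium problem and its ReLU solution are due to \citet{lou}. Their proof uses the expansions of \citet{hayou19,hayountk}. Those works also treat smooth activations, and the first and third rows of our table can be deduced from them at infinite width, under additional smoothness for the third. \citet{sarmiento} studies the forward exponents of the smooth and kinked classes in mean-field theory.

The Hermite expansion of $g$ appears in \citet{daniely}. \citet{liang} interpreted its iterates as a Galton--Watson process, and used layers normalized much as in \eqref{eq:net}. In that language $v_l$ is a critical survival probability. Its asymptotics under regular variation are due to \citet{slack}, and to \citet{nagaev} in the slowly varying case. Accordingly, the case $N=\infty$ of Theorems~\ref{thm:f} and~\ref{thm:b} is an elementary branching-process argument. Our main additions are the finite-width statements and Theorem~\ref{thm:class}, which assumes no regular variation.

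At finite width, \citet{hanin} analysed the diagonal of the ReLU NTK. \citet{seleznova} gave bounds on its off-diagonal mean at proportional depth. \citet{terjek} proved approximate gradient independence for leaky-ReLU-type activations, and NTK concentration for widths growing quadratically with the layer index. These works concern plain networks. We know of no earlier equivalent for the vanishing off-diagonal backward kernel with a general activation and $L$ comparable to $N$. The diffusion behind Theorem~\ref{thm:prop} is a counterpart, for general activations, of the forward ReLU correlation diffusion of \citet{linica}; see also \citet{jakub}.

\section{Conclusion and Limitations}

We located the equilibrium layer for all non-affine Lipschitz activations, classified its growth, and showed that the infinite-width exponent survives up to proportional depth in normalized networks. All results concern mean kernels at initialization. The Equilibrium Hypothesis itself, which links this layer to alignment after training, remains a conjecture. The different exponents for smooth and kinked activations offer a way to test it. Our finite-width proofs use normalization in an essential way, and we make no claim about plain networks of finite width. Critical points with vanishing stationary variance are also not covered.

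\appendix

\section{Review of the correlation map}\label{app:review}

\paragraph{Infinite width.} The formulas \eqref{eq:inf} go back to \citet{schoenholz}. \citet{yang} proved that, at fixed depth and for polynomially bounded $\phi$ and $\phi'$, the empirical forward and backward kernels of the plain network converge almost surely to the corresponding values. For Lipschitz $\phi$, Gaussian operator norm bounds give these kernels bounded second moments. Their expectations therefore converge too.

\paragraph{Hermite expansion.} Let $z,z'$ be standard Gaussian vectors whose coordinate pairs are independent with correlation $\rho$. Mehler's formula states that a square-integrable vector-valued function $\Psi$, with Hermite components $\Psi_k$ of degree $k$, satisfies
\begin{equation}\label{eq:mehler}
\E\langle\Psi(z),\Psi(z')\rangle=\sum_{k\ge0}\rho^k\,\E\|\Psi_k(z)\|^2 .
\end{equation}
Hence $g(\rho)=\sum_kp_k\rho^k$ with $p_k\ge0$, and $g'(\rho)=\E[\phi'(Z)\phi'(Z_\rho)]$. By \eqref{eq:eoc}, $\sum p_k=\sum kp_k=1$. As $\phi$ is not affine, $p_0=\sum_{k\ge2}(k-1)p_k\in(0,1)$. We have $\omega(u)=1-g'(1-u)$, and we set
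\[
\psi(u)=u-G(u)=\int_0^u\omega,\qquad h(u)=\psi(u)/u,\qquad r_l=l\,h(v_l).
\]
Thus $\Delta_l=\psi(v_l)=v_lr_l/l$. We write $G^k$ for the $k$th iterate of $G$. Positive constants $c,C$ may change from line to line. They depend only on $\phi$, $\epsilon$ and, where relevant, a bound on the ratio of depth to width.

\begin{lemma}\label{lem:det}
\leavevmode
\begin{enumerate}
\item[(a)] For $0<u\le w\le1$, we have $\omega(u)/2\le h(u)\le\omega(u)$ and $(1-p_0)u\le G(u)\le1-p_0$. The ratios $h(w)/h(u)$ and $G(w)/G(u)$ lie in $[1,w/u]$, and $\psi(w)/\psi(u)$ lies in $[w/u,(w/u)^2]$.
\item[(b)] $v_l\downarrow0$, $v_{l+1}\sim v_l$ and $\Delta_{l+1}\sim\Delta_l$. In particular $\Delta_l=e^{-o(l)}$.
\item[(c)] For $m\ge l\ge2$, we have $c\le r_l\le3\log(v_{\lceil l/2\rceil}/v_l)$ and $v_m/v_l\le(l/m)^c$.
\item[(d)] $G(u)\le u-p_0$ on $[1,2]$. There are $j_0$ and $\epsilon'>0$ with $G^{j_0}(1-\rho_1)\in[2\epsilon',1-p_0]$ on $E_\epsilon$. Moreover $G^k(u)\sim v_k$ uniformly in $u\in[\epsilon',1]$.
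\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions $G$, $\omega$ and $h(u)=\int_0^1\omega(tu)\,dt$ are increasing and concave on $[0,1]$. They vanish only at $0$, and $G(1)=1-p_0$. All the claims follow.

(b) The only fixed point of $G$ in $[0,1]$ is $0$, and $v_{l+1}/v_l=1-h(v_l)\to1$. Now use the bounds on $\psi$ in (a).

(c) For $k<l$, part (a) gives
\[
1/v_{k+1}-1/v_k=h(v_k)/v_{k+1}\le Ch(v_k)/v_k\le Ch(v_l)/v_l .
\]
Summing gives $p_0\le1-v_l\le Cr_l$. Next, $\log(v_k/v_{k+1})\ge h(v_k)$. Sum this over $\lceil l/2\rceil\le k<l$ using $h(v_k)\ge h(v_l)$, and over $l\le k<m$ using $h(v_k)\ge c/k$.

(d) For $\rho\in[-1,0]$ and $k\ge1$ we have $\rho^k\ge\rho$, so $g(\rho)\ge\rho+p_0$. Thus $G^{j_0}$ maps $[0,2]$ into $[0,1-p_0]$ for $j_0=\lceil1/p_0\rceil+1$. Also $G<2$, and $G$ vanishes only at $0$ and, for even $\phi$, at $2$. No admissible orbit hits $0$, so compactness gives $\epsilon'$. Finally, if $v_j\le\epsilon'$ then $v_{k+j}\le G^k(u)\le v_k$ on $[\epsilon',1]$, and (b) applies.
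\end{proof}

\section{Proofs}\label{app:proofs}

A quantity is called \emph{negligible} if it is $O(e^{-cN})$ for some $c>0$. This property is preserved under multiplication by powers of $N$. By Lemma~\ref{lem:det}(b), a negligible quantity is $o(\Delta_k)$ whenever $k\to\infty$ and $k=O(N)$.

\subsection{Proof of Theorem~\ref{thm:f}}

For $N=\infty$ the theorem follows from Lemma~\ref{lem:det}(b),(d). For finite $N$, define
\[
X(z)=\big(\phi(z)/\sqrt N,\ \sigma_N\big)\in\reals^{N+1},\qquad H(z)=X(z)/\|X(z)\| .
\]
Then \eqref{eq:net} reads $z_{l+1}=\widetilde W_{l+1}H(z_l)$, where $\widetilde W_{l+1}$ has independent standard Gaussian entries. Write $z_l,z_l'$ for the layers of the two inputs, and set
\[
u_1=1-\rho_1,\qquad u_{l+1}=1-\langle H(z_l),H(z_l')\rangle .
\]
Given the first $l-1$ layers, the coordinate pairs of $(z_l,z_l')$ are independent standard Gaussian pairs with correlation $1-u_l$. So $(u_l)$ is a homogeneous Markov chain on $[0,2]$, which we continue beyond $L$, and $F_l=\E u_l$.

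\begin{lemma}[One layer]\label{lem:one}
Let $\hat u$ be the state that follows $u$. For $u\in(0,1]$ let $Y=\hat u/G(u)$. The following hold uniformly in $u$, for large $N$.
\begin{enumerate}
\item[(a)] For fixed $\delta>0$, the probability $\PP(|\hat u-G(u)|>\delta)$ is negligible on $[0,2]$, and $\PP(|Y-1|>\delta)$ is negligible on $(0,1]$.
\item[(b)] $\E(Y-1)=O(1/N)$ and $\E|Y-1|^p=O(N^{-p/2})$ for $p=2,3,4$. Also $\E\hat u\le(1+C/N)u$ on $[0,2]$.
\item[(c)] As $u\to0$ and $N\to\infty$, we have $N\E(Y-1)\to a$ and $N\E(Y-1)^2\to s^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=X(z)$, $X'=X(z')$, $Q=\|X\|^2$ and $Q'=\|X'\|^2$. The variables $Q$, $Q'$ and $\langle X,X'\rangle$ are averages of independent, uniformly sub-exponential variables. Up to $N^{-2}$ their means are $1$, $1$ and $g(1-u)$. Bernstein's inequality gives the first claim of (a).

For $u\in(0,1]$ put
\[
D_i=\frac{\phi(z^i)-\phi(z'^i)}{\sqrt{2G(u)}},\qquad
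P=\frac1N\sum_iD_i^2,\qquad R=\frac1N\sum_iD_i\big(\phi(z^i)+\phi(z'^i)\big).
\]
The identity $2\|X\|\|X'\|\hat u=\|X-X'\|^2-(\|X\|-\|X'\|)^2$ becomes
\[
Y=\frac1{\sqrt{QQ'}}\bigg(P-\frac{R^2}{(\sqrt Q+\sqrt{Q'})^2}\bigg).
\]
Since $\phi$ is Lipschitz and $G(u)\ge(1-p_0)u$, the $D_i$ are sub-Gaussian uniformly in $u$. Hence
\[
V=(\bar P,\bar Q,\bar Q',R):=(P-1,Q-1,Q'-1,R)
\]
is an average of i.i.d.\ uniformly sub-exponential vectors with mean $(0,N^{-2},N^{-2},0)$. It leaves any fixed neighbourhood of $0$ with negligible probability, which completes (a). It also satisfies $\E\|V\|^p=O(N^{-p/2})$. Near $V=0$,
\[
Y-1=\bar P-\frac{\bar Q+\bar Q'}2-\frac{\bar P(\bar Q+\bar Q')}2+\frac{3\bar Q^2+2\bar Q\bar Q'+3\bar Q'^2}8-\frac{R^2}4+O(\|V\|^3).
\]
Everywhere $0\le Y\le N^2P$, so by Cauchy--Schwarz the remaining event contributes negligibly to each fixed moment. This gives the estimates on $Y$ in (b), and the bound on $\E\hat u$ for $u\le1$. For $u\in[1,2]$, part (a) and Lemma~\ref{lem:det}(d) give $\E\hat u\le u$.

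For (c), represent a coordinate pair as $\big(Z,\,(1-u)Z-\sqrt{2u-u^2}\,\zeta\big)$. As $u\to0$ we have $G(u)\sim u$, so $D_i\to\phi'(Z)\zeta$ almost surely and in every $L^p$. Thus $N\Cov(V)$ tends to the covariance matrix of $(\phi'^2\zeta^2,\phi^2,\phi^2,2\phi\phi'\zeta)$. Inserting this in the expansion gives \eqref{eq:as}.
\end{proof}

Two consequences of (b) will be used repeatedly. For $u\in(0,1]$,
\begin{equation}\label{eq:drift}
\E(u-\hat u)=\psi(u)+O(u/N),\qquad \E(u-\hat u)^2\le C\big(\psi(u)^2+u^2/N\big).
\end{equation}
From now on $\delta=\min(p_0,1/4)$. A step from $u\in(0,1]$ is \emph{good} if $|Y-1|\le\delta$. Good steps remain in $(0,1]$, because $(1+\delta)(1-p_0)\le1$.

\begin{lemma}[Many layers]\label{lem:many}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(U_j)$ be the chain started at $U_0=u\in(0,1]$, and let $\Omega_k^u$ be the event that its first $k$ steps are good. Then $\PP(\Omega_k^u)\ge1-Cke^{-cN}$, and for $t=\pm2$,
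\[
\E\Big[\big((U_k/G^k(u))^t-1\big)^2;\,\Omega_k^u\Big]\le e^{Ck/N}-1 .
\]
\item[(b)] Let $l_0=j_0+1$. Let $\Omega_k$ be the event that $u_{l_0}\in[\epsilon',1]$ and all steps from $u_{l_0}$ to $u_k$ are good. If $k\to\infty$ and $k=O(N)$, then $\PP(\Omega_k^c)$ is negligible and $\E[(u_k/v_k)^{\pm4};\Omega_k]=O(1)$. If also $k=o(N)$, then $u_k/v_k\to1$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The probability estimate is a union bound. Let $T_k=(U_k/G^k(u))^t$. On $\Omega_k^u$ we have $T_{k+1}=Y^tw$, where $w=(G(U_k)/G^{k+1}(u))^t$ lies between $1$ and $T_k$ by Lemma~\ref{lem:det}(a). Write
\[
(Y^tw-1)^2=(w-1)^2+2w(w-1)(Y^t-1)+w^2(Y^t-1)^2 .
\]
By Lemma~\ref{lem:one}(b) and Taylor's formula, both $\E[Y^t-1;\text{good}]$ and $\E[(Y^t-1)^2;\text{good}]$ are $O(1/N)$. Hence $e_k=\E[(T_k-1)^2;\Omega_k^u]$ satisfies $1+e_{k+1}\le(1+C/N)(1+e_k)$, with $e_0=0$.

(b) Apply Lemma~\ref{lem:one}(a) to the first $j_0$ steps, using the uniform continuity of $G$. By Lemma~\ref{lem:det}(d), $u_{l_0}\in[\epsilon',1]$ outside an event of negligible probability. Condition on $u_{l_0}$, apply (a), and use $G^{k-l_0}(u_{l_0})\sim v_k$.
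\end{proof}

Lemma~\ref{lem:many}(b) and uniform integrability give $\E[u_l;\Omega_l]\sim v_l$. The complement contributes a negligible amount, which proves Theorem~\ref{thm:f}.\qed

\subsection{Proof of Theorem~\ref{thm:b}}

\paragraph{Infinite width.} Here $u_k=1-\rho_k\sim v_k$ and $B_{l,L}=\prod_{k=l}^{L-1}G'(u_k)$. The ratio $\psi(u_{k+1})/\psi(u_k)$ is the slope of $G$ between $u_{k+1}$ and $u_k$. By concavity it lies between $G'(u_k)$ and $G'(u_{k+1})$. Multiplying these bounds and using $G'\le1$ gives
\[
G'(u_l)\,\frac{\psi(u_L)}{\psi(u_l)}\le B_{l,L}\le\frac{\psi(u_L)}{\psi(u_l)} .
\]
Since $G'(u_l)\to1$ and $\psi(u_k)\sim\Delta_k$, part (i) follows.

\paragraph{Finite width.} Assume the hypotheses of (ii) and let $m=L-l-1$. For the chain started at $U_0=u$, define
\[
\Phi(u)=\E U_m,\qquad \D(u)=\E[U_m-U_{m+1}]=\Phi(u)-\E\Phi(\hat u).
\]
The last equality is the Markov property, which also gives
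\begin{equation}\label{eq:ED}
\E\,\D(u_{l+1})=F_L-F_{L+1}.
\end{equation}

\begin{lemma}[Shape of the mean kernel]\label{lem:shape}
The function $K(\rho)=1-\Phi(1-\rho)$ is a probability generating function. Moreover $\Phi(u)\le Cu$ and $|\Phi'|\le C$ on $[0,2]$. On $(0,1]$, the function $\Phi$ is nondecreasing and concave, $|\Phi''|$ is nonincreasing, and $u|\Phi''(u)|\le2\Phi'(u/2)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:mehler} to the unit vector $\Psi=H^{\otimes j}$. It shows that the transition operator of the chain $1-u_k$ maps $\rho^j$ to a probability generating function. The operator therefore preserves this class, and $K$ is the image of the function $\rho$ under its $m$th power. The monotonicity statements follow, and they give $\frac u2|\Phi''(u)|\le\Phi'(u/2)-\Phi'(u)$. Lemma~\ref{lem:one}(b) gives $\Phi(u)\le(1+C/N)^mu\le Cu$. Hence $|\Phi'|\le K'(1)=\Phi'(0)\le C$.
\end{proof}

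The next identity replaces gradient independence. We write $\partial H$ for the Jacobian matrix of $H$.

\begin{lemma}[Exact gradient covariance]\label{lem:grad}
For deterministic $z,z'\in\reals^N$, let $\Gamma(z,z')=\E\langle\nabla f_{l:L}(z),\nabla f_{l:L}(z')\rangle$ and $u=1-\langle H(z),H(z')\rangle$. For almost every $(z,z')$ with $0<u<2$,
\begin{equation}\label{eq:grad}
\Gamma(z,z')=\Phi'(u)\Tr\big(\partial H(z)^T\partial H(z')\big)-\Phi''(u)\big\langle\partial H(z)^TH(z'),\,\partial H(z')^TH(z)\big\rangle .
\end{equation}
For almost every $z$, $\E\|\nabla f_{l:L}(z)\|^2\le CN^2$.
\end{lemma}

\begin{proof}
Since $\|X\|\ge\sigma_N\ge1/N$, the map $H$ is Lipschitz with constant $C\sqrt N$. So $f_{l:L}$ is Lipschitz with a square-integrable random constant. By the definition of the chain,
\[
\E[f_{l:L}(z)f_{l:L}(z')]=K\big(\langle H(z),H(z')\rangle\big).
\]
Integrating against a test function and using Fubini's theorem shows that $\Gamma$ is the distributional derivative $\sum_i\partial_{z^i}\partial_{z'^i}$ of the right-hand side. On the open set $\{0<u<2\}$ we may use the chain rule, as $K$ is smooth on $(-1,1)$. The first derivative is $K'(1-u)\langle\partial_iH(z),H(z')\rangle$. It is locally Lipschitz in $z'$, locally uniformly in $z$. Differentiating again gives \eqref{eq:grad}.

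Finally, $\E(f_{l:L}(z)-f_{l:L}(z'))^2=2\Phi(u)\le C\|H(z)-H(z')\|^2\le CN\|z-z'\|^2$. Apply Fatou's lemma along each of the $N$ coordinate directions.
\end{proof}

\begin{lemma}[From depth increments to derivatives]\label{lem:transfer}
Uniformly in the stated ranges:
\begin{enumerate}
\item[(a)] $|\D(u)|\le C\Delta_L\max(1,u/v_l)^2$ for $u\in(0,1]$;
\item[(b)] $\Phi'(u)+u|\Phi''(u)|\le C(\Delta_L/\Delta_l)\max(1,v_l/u)^2$ for $u\in(0,1]$;
\item[(c)] $\Phi'(u)\psi(u)=\D(u)+o(\Delta_L)$ for $u\in[v_l/2,2v_l]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\lambda=\max(1,u/v_l)$. Lemma~\ref{lem:det}(a) gives $G^m(u)\le\lambda G^m(v_l)=\lambda v_{L-1}\le C\lambda v_L$. By Lemma~\ref{lem:many}(a), $\E[U_m^2;\Omega_m^u]\le C\lambda^2v_L^2$. Since $\psi(w)\le\Delta_L\max(1,w/v_L)^2$ on $(0,1]$, it follows that
\[
\Phi(u)\le C\lambda v_L,\qquad \E[\psi(U_m);\Omega_m^u]\le C\lambda^2\Delta_L .
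\]
By \eqref{eq:drift}, $\D(u)=\E[\psi(U_m)+O(U_m/N);\Omega_m^u]$ up to a negligible term. This proves (a), because $v_L/N\le CL\Delta_L/N\le C\Delta_L$ by Lemma~\ref{lem:det}(c).

(b) Let $u\le v_l$. Concavity gives $\Phi(\hat u)\le\Phi(u)+\Phi'(u)(\hat u-u)$ when $\hat u\le1$. The event $\hat u>1$ has negligible probability, and $\Phi,\Phi'$ are bounded. Hence
\[
\Phi'(u)\,\E(u-\hat u)\le\D(u)+o(\Delta_L)\le C\Delta_L .
\]
Now use \eqref{eq:drift} and $u\Phi'(u)\le\Phi(u)\le Cv_L$ to obtain $\Phi'(u)\psi(u)\le C\Delta_L$. As $\psi(u)\ge\Delta_l(u/v_l)^2$, this is the claimed bound on $\Phi'$ for $u\le v_l$. For $u>v_l$ use $\Phi'(u)\le\Phi'(v_l)$. The bound on $\Phi''$ follows from Lemma~\ref{lem:shape}.

(c) For large $l$, a good step from $u\in[v_l/2,2v_l]$ ends in $[v_l/4,1]$. On that interval $|\Phi''|\le C\Delta_L/(v_l\Delta_l)$ by (b). Taylor's formula and \eqref{eq:drift} give, up to a negligible term,
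\[
|\D(u)-\Phi'(u)\psi(u)|\le C\frac{\Delta_L}{\Delta_l}\frac{v_l}N+C\frac{\Delta_L}{v_l\Delta_l}\Big(\Delta_l^2+\frac{v_l^2}N\Big)\le C\Delta_L\Big(h(v_l)+\frac lN\Big).
\]
The last step uses $v_l/\Delta_l\le Cl$. The right-hand side is $o(\Delta_L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:b} at finite width]
The later weights are independent of $(z_l,z_l')$, so $B_{l,L}=\E\,\Gamma(z_l,z_l')$. Each of $z_l,z_l'$ is a standard Gaussian vector. Lemma~\ref{lem:grad} therefore gives $|\Gamma(z_l,z_l')|\le CN^2$ almost surely. Let
\[
\mathcal A=\Omega_{l+1}\cap\{\|X(z_l)\|\ge1/2,\ \|X(z_l')\|\ge1/2\}.
\]
Its complement has negligible probability. It contributes negligibly to $B_{l,L}$ and to \eqref{eq:ED}.

On $\mathcal A$, both $u_l$ and $u:=u_{l+1}$ lie in $(0,1]$. Given $u_l\in(0,1]$ the pair $(z_l,z_l')$ has a density, so \eqref{eq:grad} holds almost surely on $\mathcal A$. We have
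\[
\partial H=(I-HH^T)\,\partial X/\|X\|,\qquad\|\partial X\|_{\rm op}\le C/\sqrt N .
\]
Removing the two projections from the trace in \eqref{eq:grad} changes it by three rank-one terms, each $O(1/N)$. The component of $H(z_l')$ orthogonal to $H(z_l)$ has squared norm at most $2u$, and symmetrically. So the inner product in \eqref{eq:grad} is $O(u/N)$. Consequently, on $\mathcal A$,
\[
\Gamma=\Phi'(u)\,S+O\Big(\frac{\Phi'(u)+u|\Phi''(u)|}N\Big),\qquad
S=\frac{N^{-1}\sum_i\phi'(z_l^i)\phi'(z_l'^i)}{\|X(z_l)\|\,\|X(z_l')\|}.
\]
The variable $S$ is bounded on $\mathcal A$. Its numerator has conditional mean $1-\omega(u_l)$ and conditional variance $O(1/N)$, so $S\to1$ in probability. By Lemma~\ref{lem:many}(b), $u/v_l\to1$ and hence $\psi(u)/\Delta_l\to1$ in probability. Lemma~\ref{lem:transfer}(b),(c) now show that
\[
\mathbf 1_{\mathcal A}\,\frac{\Delta_l\Gamma-\D(u)}{\Delta_L}\longrightarrow0\quad\text{in probability.}
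\]
By Lemma~\ref{lem:transfer}(a),(b), this variable is at most $C\,\mathbf 1_{\mathcal A}\max(u/v_l,v_l/u)^2$ in absolute value. That bound is bounded in $L^2$ by Lemma~\ref{lem:many}(b). The expectation therefore tends to zero, and \eqref{eq:ED} gives (ii).

For (i), equation \eqref{eq:drift} gives $F_L-F_{L+1}=\E[\psi(u_L)+O(u_L/N);\Omega_L]+o(\Delta_L)$. If $L=o(N)$, then $\E[\psi(u_L);\Omega_L]\sim\Delta_L$ by Lemmas~\ref{lem:det}(a) and~\ref{lem:many}(b). Also $v_L/N\le CL\Delta_L/N=o(\Delta_L)$. Thus $F_L-F_{L+1}\sim\Delta_L$, and (ii) implies (i).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:eq}}

Let $w_l=v_l\Delta_l$. By Lemma~\ref{lem:det},
\begin{equation}\label{eq:w}
w_l\downarrow0,\qquad w_{l+1}\sim w_l,\qquad w_m/w_l\le(l/m)^c\quad(m\ge l\ge2).
\end{equation}
Hence $\ell(L)\to\infty$ and $w_{\ell(L)}\sim\Delta_L$. Also $\ell(L)<L$ for large $L$, since $w_{L-1}=o(\Delta_L)$. Theorems~\ref{thm:f} and~\ref{thm:b} give $B_{l,L}/F_l\sim w_{\ell(L)}/w_l$. The first three assertions follow from \eqref{eq:w}.

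If $\omega(u)\sim\kappa u^\alpha$, then $h(u)\sim(\beta/\alpha)u^\alpha$ and
\begin{equation}\label{eq:beta}
G(u)^{-\alpha}-u^{-\alpha}=u^{-\alpha}\big((1-h(u))^{-\alpha}-1\big)\longrightarrow\beta\qquad(u\to0).
\end{equation}
Summing along $(v_l)$ gives $v_l\sim(\beta l)^{-1/\alpha}$, and then $\Delta_l\sim v_l/(\alpha l)$. This yields the equivalents of $F_l$ and $B_{l,L}$. Solving $w_{\ell(L)}\sim\Delta_L$ yields that of $\ell(L)$.

It remains to check the table. If $\phi'$ is Lipschitz, then $\omega(u)/u\to g''(1)=\E\,\phi''(Z)^2$. In the second row, $\phi'$ is a Lipschitz function plus $\sum_iJ_i\mathbf 1_{\{y>y_i\}}$. The Lipschitz part contributes $O(\sqrt u)$ to the $L^2$ norm of $\phi'(Z)-\phi'(Z_{1-u})$. Write the Gaussian pair as $M\pm D$, with independent $M\sim\mathcal N(0,1-u/2)$ and $D\sim\mathcal N(0,u/2)$. It straddles $y_i$ with probability
\[
\PP(|M-y_i|<|D|)\sim\frac{2e^{-y_i^2/2}}{\sqrt{2\pi}}\,\E|D|=\frac{\sqrt{2u}}\pi\,e^{-y_i^2/2},
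\]
and it straddles two jumps with probability $O(e^{-c/u})$. This gives $\kappa$. For ReLU there is one jump, of size $\sqrt2$ at $0$.\qed

\subsection{Proof of Theorem~\ref{thm:class}}

Put $t_l=\log(1/v_l)$ and $\eta_l=\log(1/h(v_l))$. Both are nonnegative, and
\begin{equation}\label{eq:logs}
\log(1/\Delta_l)=t_l+\eta_l,\qquad \log l=\eta_l+\log r_l,\qquad c\le r_l\le3t_l\quad(l\ge2).
\end{equation}
Let $l^+=\min\{L:\Delta_L\le w_l\}$. Then $l^+>l$ and $\Delta_{l^+}\sim w_l$. By \eqref{eq:w}, $\ell(l^+)\sim l$. Taking logarithms in $\Delta_{l^+}\sim w_l$ gives
\begin{equation}\label{eq:fe}
t_{l^+}+\eta_{l^+}=2t_l+\eta_l+o(1).
\end{equation}

\paragraph{Proof of (i).} Suppose that $\ell(L)=O(\sqrt L)$. Then $l^+\ge cl^2$ for large $l$. Take $n_0$ large and $n_{j+1}=n_j^+$, so that $\log n_j\ge c2^j$. By \eqref{eq:fe}, $\chi_j=t_{n_j}+\eta_{n_j}$ satisfies $\chi_{j+1}=2\chi_j-\eta_{n_j}+o(1)$. Divide by $2^{j+1}$ and sum:
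\[
2^{-k}\chi_k+\sum_{j<k}2^{-j-1}\eta_{n_j}=O(1).
\]
All terms are nonnegative, so $\chi_j=O(2^j)$ and $\eta_{n_j}=o(2^j)$. Then \eqref{eq:logs} gives $\log n_j\le\eta_{n_j}+\log(3\chi_j)=o(2^j)$, a contradiction.

\paragraph{The equivalence in (ii).} If $\omega(u)=\Theta(u^\alpha)$, the left side of \eqref{eq:beta} is $\Theta(1)$. Hence $v_l=\Theta(l^{-1/\alpha})$, $\Delta_l=\Theta(l^{-1-1/\alpha})$ and $\ell(L)=\Theta(L^{(1+\alpha)/(2+\alpha)})$. This is the implication from right to left.

Conversely, let $\ell(L)=\Theta(L^\gamma)$. By (i) and $\ell(L)<L$, we have $1/2<\gamma\le1$. Define
\[
\theta=\frac{1-\gamma}{2\gamma-1},\qquad e_l=t_l-\theta\log l,\qquad M(y)=\max_{1\le l\le y}|e_l| .
\]
The regularity assumption gives $v_{l+1}^{-\alpha_0}-v_l^{-\alpha_0}\le C$, as in \eqref{eq:beta}. So $t_l=O(\log l)$ and $M(y)=O(\log y)$.

We show that $M$ is bounded. Since $\ell(l^+)\sim l$, we have $\log l=\gamma\log l^++O(1)$. Substitute $\eta_k=\log k-\log r_k$ in \eqref{eq:fe}. By the choice of $\theta$ the terms in $\log l^+$ cancel, leaving
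\[
2e_l-e_{l^+}=\log(r_l/r_{l^+})+O(1).
\]
Lemma~\ref{lem:det}(c) gives $c\le r_k\le3(e_k-e_{\lceil k/2\rceil}+\theta\log2)\le C(1+M(k))$. Choose $1/\gamma<b<b'<2$. For large $y$, every $l\le y$ satisfies $l^+\le y^b$. Therefore
\[
2M(y)\le M(y^b)+\log\big(1+M(y^b)\big)+C .
\]
If $M$ were unbounded, this would give $M(y^b)\ge b'M(y)>0$ for all large $y$. Iterating gives $M(y^{b^j})\ge(b')^jM(y)$, which contradicts $M(y^{b^j})=O(b^j)$.

Thus $v_l=\Theta(l^{-\theta})$ and $r_l=\Theta(1)$. As $v_l\to0$, we must have $\theta>0$, and $h(v_l)=\Theta(1/l)=\Theta(v_l^{1/\theta})$. Since $h$ is monotone and $v_{l+1}\sim v_l$, Lemma~\ref{lem:det}(a) gives $\omega(u)=\Theta(u^{1/\theta})$. Concavity of $\omega$ forces $1/\theta\le1$, that is, $\gamma\le2/3$.

\paragraph{Existence in (ii) and (iii).} A multiple of $\sin y$ gives $\gamma=2/3$. For the other values we use Weierstrass-type series. Let $\mathsf f(j)$ be one of
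\[
(\alpha\log4)\,j\quad(0<\alpha<1),\qquad j/\log j,\qquad j^\nu\quad(0<\nu<1),\qquad(\log j)^2 .
\]
For $j\ge3$ let $\lambda_j=2^j$ and $q_j=(e^{-\mathsf f(j)}-e^{-\mathsf f(j+1)})^{1/2}$, so that $\sum q_j<\infty$. Let $\phi$ be the positive multiple of $\sum_{j\ge3}q_j\lambda_j^{-1}\sin(\lambda_jy)$ with $\E\,\phi'(Z)^2=1$. It is bounded, nonconstant, Lipschitz and odd. The Gaussian Poincar\'e inequality gives $\E\,\phi(Z)^2\le1$, so \eqref{eq:eoc} holds.

We have $\E[\cos(\lambda Z)\cos(\lambda'Z_\rho)]=e^{-(\lambda^2+\lambda'^2)/2}\cosh(\rho\lambda\lambda')$ and
\[
\cosh y-\cosh((1-u)y)=\tfrac12e^y(1-e^{-uy})(1-e^{-(2-u)y}).
\]
Hence, uniformly in $u\in(0,1]$,
\[
\omega(u)=\Theta\Big(\sum_{i,j}q_iq_j\,e^{-(\lambda_i-\lambda_j)^2/2}\min(1,u\lambda_i\lambda_j)\Big).
\]
Put $\mu_j=\min(1,u\lambda_j^2)$. For $i\ne j$ we have $\min(1,u\lambda_i\lambda_j)\le2^{|i-j|}\sqrt{\mu_i\mu_j}$ and $|\lambda_i-\lambda_j|\ge2^{|i-j|}$. By Cauchy--Schwarz, the off-diagonal terms sum to at most a constant times the diagonal ones. Since $\limsup_j(\mathsf f(j+1)-\mathsf f(j))<\log4$, we conclude that
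\[
\omega(4^{-k})=\Theta\Big(\sum_jq_j^2\min(1,4^{j-k})\Big)=\Theta\big(e^{-\mathsf f(k)}\big).
\]
The first choice of $\mathsf f$ gives $\omega(u)=\Theta(u^\alpha)$, which completes (ii).

The other choices are regularly varying, with indices $\nu$ covering $[0,1]$. They satisfy $\log j=o(\mathsf f(j))$ and $\mathsf f(j)=o(j)$. For them $\eta_l=\mathsf f(t_l/\log4)+O(1)=o(t_l)$, and \eqref{eq:logs} gives $\log l\sim\mathsf f(t_l/\log4)$. The relation $w_{\ell(L)}\sim\Delta_L$ then yields $t_L\sim2t_{\ell(L)}$. Therefore $\log\ell(L)/\log L\to2^{-\nu}$, which covers $[1/2,1]$. No other limit is possible, by (i) and $\ell(L)<L$.\qed

\subsection{Proof of Theorem~\ref{thm:prop}}

The equivalent of $F_l$ follows from Theorem~\ref{thm:f}. By Theorem~\ref{thm:b}(ii), the equivalent of $B_{l,L}$ will follow once we show that
\begin{equation}\label{eq:goal}
(F_L-F_{L+1})/\Delta_L\longrightarrow\Lambda(\tau).
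\end{equation}

\paragraph{The accumulated noise.} For $j>l_0$, let $y_j=\log(u_j/G(u_{j-1}))$ on $\Omega_j$, and $y_j=0$ elsewhere. Let $S_r=\sum_{l_0<j\le rN}y_j$. Condition on the chain up to time $j-1$, and work on $\Omega_{j-1}$. By Lemma~\ref{lem:one} and Taylor's formula, $N$ times the conditional mean and variance of $y_j$ are bounded. They tend to $a-s^2/2$ and $s^2$ as $u_{j-1}\to0$ and $N\to\infty$. Also $\E y_j^4=O(N^{-2})$.

By Lemma~\ref{lem:many}(b), $u_j\to0$ in probability whenever $j\to\infty$ with $j=O(N)$. So the conditional means and variances, summed over $j\le rN$, converge to $(a-s^2/2)r$ and $s^2r$, locally uniformly in probability. The fourth moments sum to $o(1)$. Under these conditions the martingale functional central limit theorem \citep{durrett} states that $S$ converges weakly to $\xi$, for locally uniform convergence.

\paragraph{The limit of the chain.} The function $\beta(u)=G(u)^{-\alpha}-u^{-\alpha}$ is bounded on $(0,1]$ and tends to $\beta$ at $0$, by \eqref{eq:beta}. On $\Omega_L$ we have $u_{j+1}^{-\alpha}=e^{-\alpha y_{j+1}}(u_j^{-\alpha}+\beta(u_j))$ for $l_0\le j<L$. Hence
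\[
\frac{u_L^{-\alpha}}N=\frac{u_{l_0}^{-\alpha}}Ne^{-\alpha S_{L/N}}+\frac1N\sum_{j=l_0}^{L-1}\beta(u_j)\,e^{-\alpha(S_{L/N}-S_{j/N})} .
\]
The supremum of $|S|$ on bounded intervals is tight, and $N^{-1}\sum_j|\beta(u_j)-\beta|\to0$ in probability. So the right side converges in law to $\beta\int_0^\tau e^{-\alpha(\xi_\tau-\xi_r)}dr$. By time reversal this has the law of $\beta A_\tau$, where $A_\tau=\int_0^\tau e^{-\alpha\xi_r}dr$.

Thus $N^{1/\alpha}u_L$ converges in law to $V_\tau=(\beta A_\tau)^{-1/\alpha}$. Its fourth moment on $\Omega_L$ is bounded, by Lemma~\ref{lem:many}(b). Recall that $\E(u-\hat u)=\psi(u)-G(u)\E(Y-1)$. Lemma~\ref{lem:one}(b),(c) and uniform integrability now give
\begin{align*}
N^{1/\alpha}F_L&\to\mathsf m(\tau):=\E V_\tau,\\
N^{1+1/\alpha}(F_L-F_{L+1})&\to\mathsf d(\tau):=\E\big[(\beta/\alpha)V_\tau^{1+\alpha}-aV_\tau\big].
\end{align*}

\paragraph{Identification of the limit.} These limits hold for every $\tau>0$. The left sides are bounded when $L/N$ stays in a compact subset of $(0,\infty)$. Summing over $L$ and using dominated convergence gives $\mathsf m(\tau_1)-\mathsf m(\tau_2)=\int_{\tau_1}^{\tau_2}\mathsf d$. The supremum of $|\xi|$ on a bounded interval has all exponential moments. So $\mathsf d$ is continuous, $\Lambda$ is finite, and $\mathsf m$ can be differentiated under the expectation:
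\[
\mathsf d(\tau)=-\mathsf m'(\tau)=\frac\beta\alpha\,\E\big[e^{-\alpha\xi_\tau}(\beta A_\tau)^{-1-1/\alpha}\big]=\frac\beta\alpha(\beta\tau)^{-1-1/\alpha}\Lambda(\tau).
\]
Since $\Delta_L\sim(\beta/\alpha)(\beta L)^{-1-1/\alpha}$, this proves \eqref{eq:goal}. It follows that $B_{l,L}/F_l\sim\Lambda(\tau)(l/\ell(L))^{(2+\alpha)/\alpha}$, which identifies the layers in exact equilibrium.

\paragraph{The ReLU case.} Here $\alpha=1/2$, and $\xi$ has drift $-2$ and variance $8$, so $\E e^{\xi_r/4}=e^{-r/4}$. For $\tau\ge2$ we have $A_\tau^{-2}\le A_1^{-3/2}(A_\tau-A_{\tau-1})^{-1/2}$. Independence of increments gives
\[
\E A_\tau^{-2}\le\E\big[A_1^{-3/2}e^{\xi_1/4}\big]\;\E e^{\xi_{\tau-2}/4}\;\E A_1^{-1/2}\le Ce^{-\tau/4}.
\]
So $\mathsf m$ decays exponentially. If $\Lambda$ were identically one, we would have $\mathsf m(\tau)=\int_\tau^\infty\mathsf d=(\beta\tau)^{-2}$, a contradiction.\qed

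\end{document}
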